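# A Short Proof of the Acceptance Ratio Formulas for Low Rank Independence Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Low rank independence samplers explore the Gaussian posterior of a linear inverse problem with proposals built from the leading eigenpairs of the prior-preconditioned Hessian. The main theorem of Brown, Saibaba, and Vallélian expresses the mean and variance of the acceptance ratio through the discarded eigenpairs. We give a short probabilistic proof of this theorem in full generality. The acceptance ratio is a product of independent scalar factors, and the moments of each factor can be read from a univariate normal density at zero. The argument requires no determinant, no Woodbury identity, and no completion of squares, and it yields all nonnegative real moments at once. Separately, we correct a companion bound for randomized low-rank approximations.

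## 1 Introduction

Markov chain Monte Carlo methods for hierarchical linear inverse problems spend much of their time drawing high-dimensional Gaussian vectors. When the problem is ill-posed, the data inform only a few directions, and the posterior covariance is close to a low-rank update of the prior covariance [8]. Brown, Saibaba, and Vallélian [2] used this update to build the proposal of their low rank independence sampler (LRIS). The construction was later combined with marginalization in [6].

The central result of their analysis [2, Theorem 1] gives the exact mean and variance of the acceptance ratio. Its proof applies the $n$-dimensional Gaussian integral to an auxiliary precision matrix. It then reduces the answer to scalar form by computing two determinants and expanding two inverses with the Woodbury identity.

In this note we show that this matrix calculation can be dropped. Two observations replace it. First, the acceptance ratio involves only the discarded coordinates of the proposed state, and these are independent. Second, $\mathbb E e^{-U^2/2}$ is $\sqrt{2\pi}$ times the density at zero of $U$ plus independent standard normal noise.

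Both devices are classical. Reduction to independent coordinates is standard for quadratic forms in normal variables [4]. For importance sampling with the prior as proposal, moments of the weights in linear inverse problems are studied in [1]. The closest calculation that we know is by Sanz-Alonso and Wang [7, Lemma 3.4 and Proposition 3.6], who treat diagonal problems in that setting by multiplying scalar integrals. Recognizing an integrated Gaussian likelihood as a normal density is the usual derivation of the marginal likelihood in Gaussian regression [5, Chapter 2]. Our contribution is the resulting proof of the LRIS theorem, which invokes no result from these works or from [2].

Section 2 fixes the model. Section 3 describes the sampler and states the results, and Section 4 compares the two proofs. The proofs are collected in Appendix A.

## 2 The Linear Gaussian Inverse Problem

Let $A\in\mathbb R^{m\times n}$ be arbitrary, let $L\in\mathbb R^{n\times n}$ be invertible, and let $\mu,\sigma>0$. The model is

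$$
b\mid x\sim\mathcal N(Ax,\mu^{-1}I),\qquad x\sim\mathcal N\big(0,(\sigma L^\top L)^{-1}\big).
$$

The data $b$ and the precisions $\mu,\sigma$ are fixed throughout. Write the prior-preconditioned Hessian as

$$
H:=L^{-\top}A^\top AL^{-1}=\sum_{j=1}^n\lambda_jv_jv_j^\top,
$$

with $\lambda_1\ge\dots\ge\lambda_n\ge0$ and $v_1,\dots,v_n$ orthonormal. The target density $h$ is that of the posterior distribution $\mathcal N(\mu\Gamma A^\top b,\Gamma)$, where

$$
\Gamma:=L^{-1}(\sigma I+\mu H)^{-1}L^{-\top}.\tag{1}
$$

## 3 Independence Sampling with a Truncated Hessian

We first recall the sampler of [2] and then turn to its acceptance ratio.

### 3.1 The Proposal Distribution

Fix $0\le k\le n$ and put $\widehat H:=\sum_{j\le k}\lambda_jv_jv_j^\top$. The proposal density $g$ is that of $\mathcal N(\mu\widehat\Gamma A^\top b,\widehat\Gamma)$, where

$$
\widehat\Gamma:=L^{-1}CL^{-\top},\qquad C:=(\sigma I+\mu\widehat H)^{-1}.\tag{2}
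$$

From the state $x$, the sampler draws $z\sim g$ and moves there with probability $\min\{1,\eta(z,x)\}$. The acceptance ratio is

$$
\eta(z,x):=\frac{h(z)g(x)}{h(x)g(z)}.
$$

### 3.2 Moments of the Acceptance Ratio

Let $c_j:=b^\top AL^{-1}v_j$. As in [2], define the weight

$$
w(x):=\exp\Big(-\tfrac12x^\top(\Gamma^{-1}-\widehat\Gamma^{-1})x\Big)
$$

and the constants

$$
N_\ell:=\prod_{j=k+1}^n\Big(1+\frac{\ell\mu\lambda_j}{\sigma}\Big)^{1/2}\exp\Big(\frac{\mu^2}{2\sigma}\,\frac{\ell\mu\lambda_j}{\ell\mu\lambda_j+\sigma}\,c_j^2\Big),\qquad \ell\ge0.\tag{3}
$$

An empty product equals one.

**Theorem 1.** *Fix $x\in\mathbb R^n$ and let $z\sim g$. For every real $\ell\ge0$,*

$$
\mathbb E\big[\eta(z,x)^\ell\big]=\frac1{N_\ell\,w(x)^\ell}.\tag{4}
$$

*In particular, the acceptance ratio has mean and variance*

$$
\mathbb E[\eta(z,x)]=\frac1{N_1w(x)},\qquad
\mathbb V[\eta(z,x)]=\frac1{w(x)^2}\Big(\frac1{N_2}-\frac1{N_1^2}\Big).\tag{5}
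$$

The proof is in Appendix A. Equation (5) is [2, Theorem 1], and (4) for positive integers $\ell$ is [2, Lemma 2].

The rejection sampling bound [2, Proposition 3] follows as well. The proof shows that $h$ is a constant multiple of $wg$, that $\int wg=1/N_1$, and that $w\le1$. Hence $h=N_1wg\le N_1g$.

### 3.3 Randomized Low-Rank Approximations

This subsection is not needed for Theorem 1. It concerns the companion bound [2, Theorem 2], which requires a correction.

Let $\Omega\in\mathbb R^{n\times(k+p)}$ have independent standard normal entries, with $p\ge2$. Let $P$ be the orthogonal projector onto the range of $H\Omega$, and use $\widehat H=PHP$ in (2). Put

$$
\delta:=\Big(1+\sqrt{\frac k{p-1}}\Big)\lambda_{k+1}+\frac{e\sqrt{k+p}}p\Big(\sum_{j>k}\lambda_j^2\Big)^{1/2}.
$$

The bound stated in [2], with $x$ and $z$ held fixed, is

$$
\mathbb E_\Omega[\eta(z,x)]\ge\exp\big(-\mu\delta\|Lz\|_2^2\big).\tag{6}
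$$

Its proof uses $w(x)\le1$, which can fail here because $H-PHP$ need not be positive semidefinite.

**Proposition 1.** *Inequality (6) is false in general. However, if $k,p\ge2$ and $k+p\le n$, then for all fixed $x$ and $z$,*

$$
\mathbb E_\Omega[\eta(z,x)]\ge\exp\big(-\mu\delta(\|Lz\|_2^2+\|Lx\|_2^2)\big).\tag{7}
$$

The proof is in Appendix A. The qualitative conclusion of [2] is unaffected, since the right side of (7) still tends to one as the discarded eigenvalues tend to zero.

## 4 Discussion

The proof in [2] integrates over all $n$ directions and then cancels the $k$ retained ones, once in the determinants and once in the inverses. In the present proof the retained directions never enter. Step 1 below identifies the weight, which both proofs must do; it covers Propositions 1 and 2 of [2]. Steps 2 and 3 replace the multivariate integral lemma and the whole four-step moment calculation [2, Lemmas 1 and 2]. Beyond the form of the normal density, they use only that linear images of Gaussian vectors are Gaussian and that uncorrelated jointly normal variables are independent. In particular, the moment generating function of a quadratic form is not assumed.

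The argument also explains the constants (3). Each factor of $N_\ell$ is the ratio of two normal densities at zero: that of unit noise alone, and that of unit noise added to one scaled discarded coordinate.

## A Proofs

*Proof of Theorem 1.*

*1. The weight is a product.* The quadratic polynomials $\log h(z)$ and $\log g(z)$ have the same linear term, $\mu b^\top Az$. Thus $h/g$ is a constant multiple of $w$, and $\eta(z,x)=w(z)/w(x)$. By (1) and (2), $\Gamma^{-1}-\widehat\Gamma^{-1}=\mu L^\top(H-\widehat H)L$, so

$$
w(z)^\ell=\prod_{j>k}e^{-U_j^2/2},\qquad U_j:=\sqrt{\ell\mu\lambda_j}\;v_j^\top Lz.
$$

*2. The factors are independent.* By (2), $Lz\sim\mathcal N(\mu CL^{-\top}A^\top b,\,C)$. For $j>k$ we have $\widehat Hv_j=0$, and so $Cv_j=v_j/\sigma$. The variables $U_j$, $j>k$, are therefore jointly normal and uncorrelated, hence independent, with

$$
\mathbb EU_j=\sqrt{\ell\mu\lambda_j}\;\frac{\mu c_j}\sigma,\qquad \mathbb VU_j=\frac{\ell\mu\lambda_j}\sigma.
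$$

*3. Each expectation is a density at zero.* Let $\xi$ be standard normal, with density $\phi$, and independent of $z$. Conditioning on $U_j$ shows that $U_j+\xi$ has the continuous density $t\mapsto\mathbb E\phi(t-U_j)$. On the other hand, $U_j+\xi\sim\mathcal N(\mathbb EU_j,\,1+\mathbb VU_j)$. Equating the two densities at $t=0$ gives

$$
\mathbb Ee^{-U_j^2/2}=(1+\mathbb VU_j)^{-1/2}\exp\Big(-\frac{(\mathbb EU_j)^2}{2(1+\mathbb VU_j)}\Big).
$$

With the values from Step 2, this is the reciprocal of the $j$th factor in (3). Multiplying over $j>k$ gives $\mathbb E[w(z)^\ell]=1/N_\ell$, which is (4). The cases $\ell=1,2$ give (5). $\square$

*Proof of Proposition 1.* Put $R:=H-PHP$. As in Step 1 above,

$$
\log\eta(z,x)=\frac\mu2\big[(Lx)^\top R(Lx)-(Lz)^\top R(Lz)\big].\tag{8}
$$

*1. The corrected bound.* Since $R=(I-P)H+PH(I-P)$, we have $\|R\|_2\le2\|(I-P)H\|_2$. For $k,p\ge2$ and $k+p\le n$, Halko, Martinsson, and Tropp [3, Theorem 10.6] prove that $\mathbb E_\Omega\|(I-P)H\|_2\le\delta$. Following [2], we combine these estimates with Jensen's inequality. Keeping both terms of (8) gives (7).

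*2. A counterexample to (6).* Take $n=5$, $k=p=2$, $L=I$, and $A=H^{1/2}$, where $H=\operatorname{diag}(1,1,1,1,\varepsilon)$ and $0<\varepsilon<1$. By rotation invariance, the range of $\Omega$ is distributed as the hyperplane orthogonal to a standard normal vector $(\gamma,\zeta)\in\mathbb R^4\times\mathbb R$. We may therefore write $P=I-qq^\top$, where $q$ is the unit vector along $H^{-1}(\gamma,\zeta)=(\gamma,\zeta/\varepsilon)$. With $T:=\zeta/(\varepsilon\|\gamma\|_2)$,

$$
(PHP)_{55}\ge\sum_{i\le4}P_{i5}^2=q_5^2(1-q_5^2)=\frac{T^2}{(1+T^2)^2}.
$$

Given $\gamma$, the density of $T$ is $\varepsilon\|\gamma\|_2\,\phi(\varepsilon\|\gamma\|_2t)$. Also $\mathbb E\|\gamma\|_2=\tfrac34\sqrt{2\pi}$. By monotone convergence,

$$
\lim_{\varepsilon\downarrow0}\frac1\varepsilon\,\mathbb E\frac{T^2}{(1+T^2)^2}
=\frac{\mathbb E\|\gamma\|_2}{\sqrt{2\pi}}\int_{-\infty}^\infty\frac{t^2\,dt}{(1+t^2)^2}
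=\frac{3\pi}8>1.
$$

Hence we can fix $\varepsilon$ so that the bounded random variable $R_{55}=\varepsilon-(PHP)_{55}$ has negative mean. Take $z=0$ and $x=(0,0,0,0,s)^\top$. By (8),

$$
\mathbb E_\Omega[\eta(z,x)]=\mathbb Ee^{\mu s^2R_{55}/2}=1+\frac{\mu s^2}2\,\mathbb ER_{55}+O(s^4)<1
$$

for small $s\ne0$, whereas the right side of (6) equals one. $\square$
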